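\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}

\title[Reverse Faber--Krahn and Saint-Venant inequalities]{Reverse Faber--Krahn and Saint-Venant inequalities for planar $(\alpha,\beta)$-convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider planar convex bodies of given perimeter whose radius of curvature lies between $\alpha$ and $\beta$. We prove that the $(\alpha,\beta)$-egg, which is bounded by four circular arcs of radii $\alpha,\beta,\alpha,\beta$, is the only one with the largest first Dirichlet eigenvalue and the only one with the smallest torsional rigidity. The same holds for all the Poincar\'e--Sobolev constants between these two. The result includes the lens ($\alpha=0$) and the stadium ($\beta=\infty$).
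\end{abstract}

\maketitle

\section{Introduction}

By the Faber--Krahn and Saint-Venant inequalities, the disk has the smallest first Dirichlet eigenvalue $\lambda_1$ and the largest torsional rigidity $T$ among plane domains of given area, and hence among those of given perimeter. Here we look for the shapes at the opposite extreme, when the perimeter is given and the curvature is subject to bounds.

For the area the answer is known. Call a convex body $(\alpha,\beta)$-convex if its radius of curvature lies in $[\alpha,\beta]$. A. Borisenko and K. Drach \cite{BD} showed that for $\alpha=0$ the least area belongs to the lens. R. Chernov, K. Drach and K. Tatarko \cite{CDT} showed that for $\beta=\infty$ it belongs to the stadium. G. Croce, Z. Fattah and G. Pisante \cite{CFP} treated two-sided bounds, and proved that the area $A$ and the perimeter $P$ satisfy
\begin{equation}\label{eq:CFP}
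A(K)\geq \frac{\alpha+\beta}{2}\big(P(K)-2\pi\alpha\big)+\pi\alpha^2-(\beta-\alpha)^2\sin\frac{P(K)-2\pi\alpha}{2(\beta-\alpha)}.
\end{equation}
Equality holds only for the $(\alpha,\beta)$-egg, described in Example \ref{ex:egg}. More recently Drach and Tatarko proved that the lens minimizes the volume in every dimension \cite{DT3}. They also showed that it is extremal for the inradius \cite{DT1} and, in the plane, for the Cheeger constant \cite{DT2}. These last two quantities are the limits of the first eigenvalue of the $p$-Laplacian as $p\to\infty$ and $p\to1$, and both can be read off from the inner parallel sets. To our knowledge the extremal shape for the Laplacian itself was not known, even under a one-sided bound. One can insert \eqref{eq:CFP} into P\'olya's estimates $\lambda_1<\pi^2P^2/(4A^2)$ and $T>A^3/(3P^2)$ \cite{Po}, but the resulting bounds are never attained.

In this paper we prove that, if $K$ is $(\alpha,\beta)$-convex and $E$ is the $(\alpha,\beta)$-egg with the same perimeter, then
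\begin{equation}\label{eq:intro}
\lambda_1(K)\leq\lambda_1(E)\qquad\text{and}\qquad T(K)\geq T(E),
\end{equation}
with equality only if $K$ is congruent to $E$. No symmetry or smoothness of $K$ is assumed. These are the cases $q=2$ and $q=1$ of Theorem \ref{thm:main}, which concerns
\[
\Lambda_q(K):=\min\Big\{\int_K|\nabla u|^2\,:\ u\in H^1_0(\operatorname{int}K),\ \|u\|_{L^q}=1\Big\},\qquad 1\leq q\leq2 .
\]
Indeed $\Lambda_2=\lambda_1$ and $\Lambda_1=1/T$. We also show that a monotone rearrangement of the radius of curvature of a centrally symmetric body can only increase $\Lambda_q$ (Theorem \ref{thm:rearr}).

In \cite{CFP} the Pontryagin principle reduces the problem to a sequence of regular shapes, whose areas are then computed. For $\Lambda_q$ the optimality condition is nonlocal and there are no explicit formulas to compare, so we argue differently. We take as coordinates on $K$ the direction $\theta$ of $-\nabla u$ and the function $t=|\nabla u|^2+u^q$, where $u$ is the suitably normalized minimizer. The equation then involves $\theta$ only through the operator $\partial_\theta^2+1$, and its only nonlinearity is a convex function. We rearrange in $\theta$ a solution of the \emph{adjoint} equation of $K$, using only subsets of the circle with barycenter at the origin. Such sets have at least four endpoints, and this takes the place of central symmetry. Testing the rearranged function against the solution of $E$ gives \eqref{eq:intro}.

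Several ingredients have classical sources. The function $t$ is Payne's $P$-function \cite{Sp}, and the change of variables is a hodograph transformation in the manner of Legendre and Chaplygin. A comparison principle for planar convex domains with the same eigenvalue, involving a Legendre transform, is used for another purpose in \cite{Li}. Our rearrangement is a constrained version of Baernstein's star function \cite{Ba}, and Lemma \ref{lem:support} is a comparison in the style of Talenti \cite{Ta}. The description of unions of arcs by Blaschke products comes from the theory of the trigonometric moment problem \cite{AK}. Lemma \ref{lem:oval} is related to Kawohl's theorem \cite{Ka} on the maximum of the gradient in doubly symmetric domains with monotone curvature.

Some bound on the curvature is needed, as thin rectangles show. For the maximization of $\lambda_1$ or of the Cheeger constant in other classes of convex sets we refer to \cite{LNP,HL}.

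\section{Preliminaries}

We write $\T=\R/2\pi\mathbb Z$, $\nu(\theta)=(\cos\theta,\sin\theta)$, $\tau=\nu'$ and $\LL=\partial_\theta^2+1$. Integrals over subsets of $\T$ are taken with respect to $d\theta$. For $0\le m\le2\pi$ let
\[
S_m:=\{\theta\in\T:\ \operatorname{dist}(\theta,\pi\mathbb Z)<m/4\},
\]
a pair of opposite arcs of total length $m$. A function on $\T$ is \emph{two-peaked} if it is even, $\pi$-periodic and nonincreasing on $[0,\pi/2]$. Its superlevel sets are, up to null sets, of the form $S_m$. Hence, for integrable $\sigma$ and bounded two-peaked $f$,
\begin{equation}\label{eq:hardy}
\int_\T\sigma=0\ \text{ and }\ \int_{S_m}\sigma\geq0\ \text{ for all } m\qquad\Longrightarrow\qquad\int_\T\sigma f\geq0 .
\end{equation}
We denote by $j_\varepsilon$ a smooth even probability density, supported in $(-\varepsilon,\varepsilon)$ and nonincreasing on $[0,\varepsilon]$. For small $\varepsilon$, convolution with $j_\varepsilon$ preserves two-peaked functions. The exponent $q\in[1,2]$ is fixed throughout, and
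\[
k:=\frac1q-\frac12\in\Big[0,\frac12\Big].
\]

\subsection{Convex bodies and $(\alpha,\beta)$-convexity}

A convex body is a compact convex set $K\subset\R^2$ with nonempty interior. Convergence of bodies is meant in the Hausdorff distance. The support function of $K$ is $p_K(\theta)=\max_{x\in K}x\cdot\nu(\theta)$, and its radius of curvature is the nonnegative measure $\rho_K=\LL p_K$. We have (see \cite{Sc})
\[
\int_\T\rho_K\,\nu=0,\qquad P(K)=\int_\T\rho_K=\int_\T p_K,\qquad A(K)=\frac12\int_\T p_K\rho_K .
\]
Conversely, every nonzero bounded $\rho\geq0$ with $\int_\T\rho\,\nu=0$ is the radius of curvature of a body, which is unique up to translation. We call $K$ \emph{smooth} if $\rho_K$ is a positive $C^\infty$ function. An \emph{oval} is a smooth body $E$ such that $-\rho_E$ is two-peaked. We always place an oval so that it is symmetric about both axes.

\begin{defn}
Let $0\leq\alpha<\beta\leq\infty$. A convex body $K$ is \emph{$(\alpha,\beta)$-convex} if $\alpha\leq\rho_K\leq\beta$ in the sense of measures. For $\beta=\infty$ only the lower bound is imposed.
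\end{defn}

\begin{example}[$(\alpha,\beta)$-eggs]\label{ex:egg}
Let $2\pi\alpha<L<2\pi\beta$. If $\beta<\infty$, the egg $E$ of perimeter $L$ has $\rho_E=\alpha$ on $S_m$ and $\rho_E=\beta$ elsewhere, where $\alpha m+\beta(2\pi-m)=L$. For $\alpha=0$ it is a lens, the intersection of two disks of radius $\beta$. If $\alpha>0$ and $\beta\to\infty$, these bodies converge to the stadium of perimeter $L$, the convex hull of two disks of radius $\alpha$. We call it the $(\alpha,\infty)$-egg.
\end{example}

The next result will be needed only for the case of equality.

\begin{proposition}[\cite{BD,CDT,CFP}]\label{prop:area}
Let $K$ be $(\alpha,\beta)$-convex, and let $E$ be an $(\alpha,\beta)$-egg with $P(E)=P(K)$. If $A(K)\leq A(E)$, then $K$ is congruent to $E$.
\end{proposition}

\subsection{The constants $\Lambda_q$}

The minimizer for $\Lambda_q(K)$ is unique up to sign \cite{BO}. Let $u=u_K$ be its multiple which is positive and has maximum $1$. It solves $-\Delta u=c_Ku^{q-1}$ for some $c_K>0$, and
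\[
\Lambda_q(rK)=r^{-2-4k}\Lambda_q(K),\qquad c_{rK}=r^{-2}c_K .
\]
We call $K$ \emph{normalized} if $c_K=q/2$. Every body has exactly one normalized dilate. We shall use the following known facts.

\begin{proposition}\label{prop:known}
Let $K$ be a convex body.
\begin{enumerate}
\item If $K_n\to K$, then $\Lambda_q(K_n)\to\Lambda_q(K)$ and $c_{K_n}\to c_K$. Moreover $u_{K_n}\to u_K$ uniformly, after extension by zero, and in $C^\infty_{\rm loc}(\operatorname{int}K)$.
\item If $K$ is smooth, then $u\in C^{2,a}(K)$ for some $a>0$, and $\nabla u\neq0$ on $\partial K$.
\item The function $\varphi=\int_1^uy^{-q/2}\,dy$ has negative definite Hessian at every interior point of $K$.
\end{enumerate}
\end{proposition}

The first two items are standard elliptic theory \cite{GT,HP}. The concavity of $\varphi$ is due to Makar-Limanov \cite{ML} for $q=1$, to Brascamp and Lieb \cite{BL} for $q=2$, and to Kennington \cite{Ke} in between. Its Hessian has constant rank by \cite{CF,KL}. This rank is two, because $\varphi$ can be touched from above by a concave paraboloid at some interior point.

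Let $K$ be smooth and normalized. We denote by $t_K(\theta)$ the value of $|\nabla u|^2$ at the boundary point with outer normal $\nu(\theta)$. The Rellich--Pohozaev identity and the equality $\int|\nabla u|^2=\frac q2\int u^q$ give
\begin{equation}\label{eq:N}
N(K):=\int_\T p_K\,\rho_K\,t_K=2\int_Ku^q\,dx,\qquad \Lambda_q(K)=\frac q2\Big(\frac{N(K)}2\Big)^{-2k}.
\end{equation}

\subsection{A star function for balanced sets}

For $f\in L^\infty(\T)$ and $0\le m\le 2\pi$ we define
\[
\XX_m:=\Big\{\chi:\ 0\leq\chi\leq1,\ \int_\T\chi=m,\ \int_\T\chi\,\nu=0\Big\},\qquad f^\star(m):=\max_{\chi\in\XX_m}\int_\T\chi f .
\]
The function $f^\star$ is concave, with $f^\star(0)=0$ and $f^\star(2\pi)=\int_\T f$. Its slopes at the two ends, and hence all its slopes, are bounded by $\|f\|_\infty$. So there is a two-peaked function $f^\#$, with $\|f^\#\|_\infty\le\|f\|_\infty$, such that
\[
\int_{S_m}f^\#=f^\star(m)\qquad\text{for all }m .
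\]
Neither $f^\star$ nor $f^\#$ changes if we rotate $f$ or add to it a function $x_0\cdot\nu$.

\begin{defn}
Let $K$ and $E$ be bodies with bounded radii of curvature. We write $K\preceq E$ if $-\rho_E$ is two-peaked and
\begin{equation}\label{eq:order}
\int_\T\rho_K\,f\geq\int_\T\rho_E\,f^\#\qquad\text{for all }f\in L^\infty(\T).
\end{equation}
\end{defn}

Taking $f=\pm1$ we see that $K\preceq E$ implies $P(K)=P(E)$. The relation is preserved when $\rho_K$ is replaced by its convolution with a probability density.

\begin{example}\label{ex:order}
(a) Let $K$ be $(\alpha,\beta)$-convex with $\beta<\infty$, and let $E$ be the egg of the same perimeter. Then $(\beta-\rho_K)/(\beta-\alpha)\in\XX_m$, with $m$ as in Example \ref{ex:egg}. Thus $K\preceq E$, since
\[
\int_\T\rho_Kf\geq\beta\int_\T f-(\beta-\alpha)f^\star(m)=\int_\T\rho_Ef^\# .
\]

(b) Let $K$ be centrally symmetric with $\rho_K\le C$. Let $K^*$ be the body such that $\rho_{K^*}$ is equimeasurable with $\rho_K$ and $-\rho_{K^*}$ is two-peaked. We have $\rho_K=C-\int_0^C\mathbf 1_{\{\rho_K<y\}}\,dy$. Each of these indicator functions is $\pi$-periodic, so it belongs to some $\XX_m$. Arguing as in (a) for every $y$, we get $K\preceq K^*$.
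\end{example}

\begin{lemma}\label{lem:approx}
If $K\preceq E$, then there are smooth bodies $K_n\to K$ and ovals $E_n\to E$, up to translations, such that $K_n\preceq E_n$.
\end{lemma}

\begin{proof}
Let $\bar\rho$ be the mean of $\rho_E$, and put $F(m)=\int_{S_m}(\bar\rho-\rho_E)$. Define $F_\varepsilon$ in the same way from $\rho_E*j_\varepsilon$. If $\rho_E$ is constant, both vanish. Otherwise $F$ is concave, positive in $(0,2\pi)$ and zero at the ends. By monotonicity and symmetry we may take $\rho_E$ continuous at $0$ and $\pi/2$, and so $F_\varepsilon/F\to1$ uniformly. In either case, given $\delta>0$, we have $(1+\delta)F_\varepsilon\geq F$ for small $\varepsilon$. Define a smooth body $K'$ and an oval $E'$ by
\[
\rho_{K'}=\rho_K*j_\varepsilon+2\delta\bar\rho,\qquad\rho_{E'}=(1+\delta)\,\rho_E*j_\varepsilon+\delta\bar\rho .
\]
The integral of $\rho_E+2\delta\bar\rho-\rho_{E'}$ over $S_m$ equals $(1+\delta)F_\varepsilon(m)-F(m)$. By \eqref{eq:hardy},
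\[
\int_\T\rho_{K'}f\geq\int_\T(\rho_E+2\delta\bar\rho)f^\#\geq\int_\T\rho_{E'}f^\#.
\]
It remains to let $\delta$ and $\varepsilon$ tend to zero.
\end{proof}

The next lemma is where the constraint $\int_\T\chi\,\nu=0$ is used. Without that constraint the constant $16$ would have to be replaced by $4$.

\begin{lemma}\label{lem:barrier}
Let $\zeta(t,\theta)$ be a trigonometric polynomial in $\theta$ whose coefficients are smooth functions of $t$ in an open interval $I$. Put $W(t,m)=\zeta(t,\cdot)^\star(m)$, and let $(t_0,m_0)\in I\times(0,2\pi)$. Then there are $\chi\in\XX_{m_0}$ and a smooth function $\widetilde W\leq W$, defined near $(t_0,m_0)$, such that at this point
\[
\widetilde W=W,\qquad\widetilde W_{tt}=\int_\T\chi\,\zeta_{tt},\qquad16\,\widetilde W_{mm}+\widetilde W\geq\int_\T\chi\,\LL\zeta .
\]
\end{lemma}

\begin{proof}
Let $f=\zeta(t_0,\cdot)$. The maximum of $\int_\T\chi f$ over $0\le\chi\le1$ is a concave function of the prescribed moments $(\int\chi,\int\chi\nu)$, and $(m_0,0)$ is an interior point of its domain. A supergradient there gives a function $\ell=a_0+x_0\cdot\nu$ such that any maximizer in $\XX_{m_0}$ maximizes $\int_\T\chi(f-\ell)$ among all $0\leq\chi\leq1$. If $f\equiv\ell$, we take $\chi=m_0/2\pi$ and $\widetilde W=\frac m{2\pi}\int_\T\zeta$.

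Otherwise $f-\ell$ has finitely many zeros. The maximizer is then $\chi=\mathbf 1_S$, where $S$ is a finite union of arcs with disjoint closures. We have $f\geq\ell$ on $S$ and $f=\ell$ at its endpoints $\theta_i$. Put $\sigma_i=|(f-\ell)'(\theta_i)|$. Since $\int_S\ell''=0$,
\begin{equation}\label{eq:slopes}
\int_Sf''=-\sum_i\sigma_i .
\end{equation}

Identify $\T$ with the unit circle, and consider in the unit disk
\[
F(z)=\frac1{2\pi}\int_S\frac{e^{i\theta}+z}{e^{i\theta}-z}\,d\theta .
\]
We have $0<\operatorname{Re}F<1$, and $F'(0)=0$ because $\int_S\nu=0$. Explicit integration shows that $e^{i\pi F}$ is rational. It maps the disk into the upper half-plane, and on the circle it is negative on $S$ and positive outside $\overline S$. Composing it with a M\"obius map, we obtain a finite Blaschke product $\omega$ such that $\omega(0)=\omega'(0)=0$ and $S=\omega^{-1}(J)$ for an arc $J$.

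Let $J_m$ be the arc of length $m$ with the same midpoint as $J$, and let $\chi_m$ be the indicator function of $\omega^{-1}(J_m)$. The Poisson integral of $\chi_m$ is that of $\mathbf 1_{J_m}$ composed with $\omega$. At the origin it has the value $m/2\pi$ and zero gradient. Thus $\chi_m\in\XX_m$, and in particular $J=J_{m_0}$. We set
\[
\widetilde W(t,m)=\int_\T\chi_m\,\zeta(t,\cdot)\leq W(t,m).
\]
On the circle $|\omega'|$ is the sum of the Poisson kernels of the zeros of $\omega$. Two of the zeros are at the origin, so $|\omega'|\geq2$. As $m$ grows, the endpoints of $\omega^{-1}(J_m)$ therefore move outwards smoothly, with speeds $\delta_i=1/(2|\omega'|)\leq1/4$. Since $\int\chi_m\ell=a_0m$ and $f-\ell$ vanishes at the points $\theta_i$,
\[
\widetilde W_{mm}(t_0,m_0)=-\sum_i\sigma_i\delta_i^2\geq-\frac1{16}\sum_i\sigma_i .
\]
Together with \eqref{eq:slopes} this proves the lemma.
\end{proof}

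\begin{lemma}\label{lem:support}
If $E$ is an oval and $K\preceq E$, then $p_K^\star(m)\leq\int_{S_m}p_E$ for all $m$.
\end{lemma}

\begin{proof}
Passing to Fej\'er means, we may assume that $p_K$ is a trigonometric polynomial. If $\chi\in\XX_m$, then $\chi^\star(m')\leq\min\{m,m'\}$. Hence \eqref{eq:order} and \eqref{eq:hardy} give
\[
\int_\T\chi\rho_K\geq\int_\T\chi^\#\rho_E\geq\int_{S_m}\rho_E=16V''(m)+V(m),\qquad\text{where } V(m):=\int_{S_m}p_E .
\]
The difference $p_K^\star-V$ vanishes at $0$ and at $2\pi$. The function $e(m)=\cos\frac{m-\pi}3$ is positive on $[0,2\pi]$ and satisfies $16e''+e<0$. Suppose that $(p_K^\star-V)/e$ has a positive maximum $C$, attained at $m_0$. Apply Lemma \ref{lem:barrier} to $\zeta=p_K$. The function $U=\widetilde W-V-Ce$ has a local maximum equal to zero at $m_0$. But $16U''+U>0$ at $m_0$, which is a contradiction.
\end{proof}

\begin{remark}
By \eqref{eq:order}, Lemma \ref{lem:support} and \eqref{eq:hardy}, we have $2A(K)\geq\int\rho_Ep_K^\#\geq\int\rho_Ep_E=2A(E)$. With Lemma \ref{lem:approx} this gives another proof of \eqref{eq:CFP}.
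\end{remark}

\begin{lemma}\label{lem:star}
Let $\zeta$ be as in Lemma \ref{lem:barrier}, with $I\supset[0,1]$. For small $\varepsilon$, let $\xi$ be the convolution of $\xi_0(t,\theta):=\zeta(t,\cdot)^\#(\theta)$ with $j_\varepsilon(t)j_\varepsilon(\theta)$. Given constants $a,c,\mu\geq0$, put
\[
M(t)=\int_\T\min\{-a\,\zeta_{tt},\ c\,\LL\zeta+\mu\}.
\]
Then for all $t\in[0,1]$ and $m\in[0,2\pi]$
\begin{equation}\label{eq:star}
\int_{\T\setminus S_m}(-a\,\xi_{tt})+\int_{S_m}(c\,\LL\xi+\mu)\geq(j_\varepsilon*M)(t).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $a,c>0$. The function $W$ is continuous and $W(\cdot,2\pi)$ is smooth. By Lemma \ref{lem:barrier}, the inequality
\begin{equation}\label{eq:sub}
-a\big(W(t,2\pi)-W\big)_{tt}+c\,(16W_{mm}+W)+\mu m\geq M(t)
\end{equation}
is satisfied, at every point of $I\times(0,2\pi)$, by a smooth function touching $W$ from below. It therefore holds in the sense of distributions. Indeed, after a linear change of variables and the local subtraction of a quadratic polynomial, this is the usual barrier criterion for subharmonicity.

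Let $\chi$ be a smooth two-peaked function with values in $[0,1]$. We claim that, as distributions in $t$,
\begin{equation}\label{eq:weak}
-a\frac{d^2}{dt^2}\int_\T(1-\chi)\xi_0+c\int_\T\xi_0\,\LL\chi+\mu\int_\T\chi\geq M .
\end{equation}
Since $\xi_0$ is locally bounded, approximation in $W^{2,1}(\T)$ allows us to assume that $\chi$ is constant near $0$ and near $\pi/2$. Then $\chi$ is the average of the functions $\mathbf 1_{S_m}$ with respect to a probability measure, made of atoms at $m=0$ and $m=2\pi$ and of a density $\psi\in C_c^\infty(0,2\pi)$. On $[0,\pi/2]$ we have $\xi_0=W_m(t,4\theta)$ and $\chi''=-16\psi'(4\theta)$. Hence $\int_\T\xi_0\chi''=16\int W\psi''\,dm$. Now \eqref{eq:weak} follows by testing \eqref{eq:sub} with $\psi$, and by using for the two atoms the obvious inequalities $\int_\T(-a\zeta_{tt})\geq M$ and $\int_\T(c\zeta+\mu)\geq M$.

To get \eqref{eq:star}, take $\chi=\mathbf 1_{S_m}*j_\varepsilon$ in \eqref{eq:weak} and convolve in $t$.
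\end{proof}

\section{Main result}

We can now state our two theorems.

\begin{theorem}\label{thm:main}
Let $1\leq q\leq2$ and $0\leq\alpha<\beta\leq\infty$, with $(\alpha,\beta)\neq(0,\infty)$. Let $K$ be a planar $(\alpha,\beta)$-convex body with $2\pi\alpha<P(K)<2\pi\beta$, and let $E$ be the $(\alpha,\beta)$-egg with the same perimeter. Then
\[
\Lambda_q(K)\leq\Lambda_q(E),
\]
and equality holds if and only if $K$ is congruent to $E$.
\end{theorem}

\begin{theorem}\label{thm:rearr}
Let $1\leq q\leq2$. If $K\preceq E$, then $\Lambda_q(K)\leq\Lambda_q(E)$. In particular $\Lambda_q(K)\leq\Lambda_q(K^*)$ for every centrally symmetric body $K$ with bounded radius of curvature.
\end{theorem}

\begin{remark}
For the excluded perimeters $2\pi\alpha$ and $2\pi\beta$ the only competitor is a disk. As in \cite{BD,CFP}, the constraint is on the perimeter. We do not know whether the egg also maximizes $\Lambda_q$ among $(\alpha,\beta)$-convex bodies of given area.
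\end{remark}

We divide the proof into five lemmata. They use some functions of one variable. For $0\leq z\leq1$ let
\[
B(z)=2\int_0^z(1-y^q)^{1/2}dy,\qquad b_*=B(1),\qquad d_*=\int_0^1(1-y^q)^{-1/2}dy .
\]
An integration by parts gives $d_*=(k+1)b_*$. Define $Y:(-\infty,b_*)\to[0,\infty)$ by
\[
Y=0\ \text{ on }(-\infty,0],\qquad Y(B(z))=\frac12\int_0^z(1-y^q)^{-3/2}dy .
\]
Then $Y'(B(z))=\frac14(1-z^q)^{-2}$. So $Y$ is convex, and $Y'$ is positive and strictly increasing on $(0,b_*)$. Moreover $Y(\gamma)=O\big((b_*-\gamma)^{-1/3}\big)$ as $\gamma\to b_*$.

Let $K$ be normalized. By Proposition \ref{prop:known}, $u=u_K$ has exactly one interior critical point, which we take as the origin. Away from it we define $g$, $\theta$, $t$, $Z$ and $b$ by
\[
g=|\nabla u|,\qquad\nabla u=-g\,\nu(\theta),\qquad t=g^2+u^q,
\]
\begin{equation}\label{eq:Zb}
Z=x\cdot\nu(\theta)+\int_0^u(t-y^q)^{-1/2}dy,\qquad t^{k+1}b=2\int_0^u(t-y^q)^{1/2}dy .
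\end{equation}
Thus $b=B(z)$ with $z=u\,t^{-1/q}$. The integral in the definition of $Z$ lies between $0$ and $d_*t^k$.

\begin{lemma}\label{lem:coord}
Let $K$ be smooth and normalized. Then $(t,\theta)$ is a $C^2$ diffeomorphism of $K\setminus\{0\}$ onto $\Omega_K=\{t_K(\theta)\leq t<1\}$, and $b\in C^2(\Omega_K)$. Extend $Z$ and $b$ by
\begin{equation}\label{eq:ext}
Z=p_K,\qquad t^{k+1}b=\rho_K\,(t-t_K)\qquad\text{for }0<t<t_K(\theta).
\end{equation}
Then $Z$ is locally $C^{1,1}$ and $b$ is locally Lipschitz on $(0,1)\times\T$. On $\Omega_K$ and on its complement,
\begin{equation}\label{eq:system}
Z_t=-t^{k-1}Y(b),\qquad\LL Z=(t^{k+1}b)_t,\qquad b_t>0 .
\end{equation}
As $t\to1$, we have $Z\to d_*$, $Z_\theta\to0$ and $b\to b_*$ uniformly.
\end{lemma}

\begin{proof}
Write $\nabla\theta=\eta\nu+\kappa\tau$. Here $\kappa$ is the curvature of the level line of $u$. It is positive in the interior by Proposition \ref{prop:known}, and on the boundary by assumption. So $(u,\theta)$ maps $K\setminus\{0\}$ diffeomorphically onto $[0,1)\times\T$. The curl and the divergence of $g\nu=-\nabla u$ give
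\[
\nabla g\cdot\tau=g\eta,\qquad\nabla g\cdot\nu+g\kappa=\tfrac q2u^{q-1},
\]
and therefore
\begin{equation}\label{eq:CR}
\nabla t=2g^2(-\kappa\nu+\eta\tau).
\end{equation}
This vector is orthogonal to $\nabla\theta$ and has positive scalar product with $\nabla u$. Hence $t$ increases from $t_K(\theta)$ to $1$ along each curve $\theta=\text{const}$, and $(t,\theta)$ is a diffeomorphism onto $\Omega_K$.

By \eqref{eq:CR}, $\operatorname{div}(g^2\nabla\theta)=0$. The coefficient $g^2$ is $C^{1,a}$ and the boundary values of $\theta$ are smooth. By Schauder theory $\theta$ is $C^{2,a}$ up to the boundary, and by \eqref{eq:CR} so is $t$. Since $B\in C^2[0,1)$, we get $b\in C^2(\Omega_K)$.

The inverse map $x(t,\theta)$ satisfies
\begin{equation}\label{eq:inverse}
x_t=\frac{-\kappa\nu+\eta\tau}{2g^2(\kappa^2+\eta^2)},\qquad x_\theta=\frac{\eta\nu+\kappa\tau}{\kappa^2+\eta^2}.
\end{equation}
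As $du=-g\,\nu\cdot dx$, we have $2g\,u_t=x_\theta\cdot\tau$. For the same reason, differentiating \eqref{eq:Zb} gives
\[
dZ=-t^{k-1}Y(b)\,dt+x\cdot\tau\,d\theta .
\]
This contains the first equation in \eqref{eq:system}. It also yields the second:
\[
\LL Z=\int_0^u(t-y^q)^{-1/2}dy+x_\theta\cdot\tau=\int_0^u(t-y^q)^{-1/2}dy+2g\,u_t=(t^{k+1}b)_t .
\]

In the interior write $\nabla\varphi=-\sigma\nu$, where $\sigma=g\,u^{-q/2}$. Then
\begin{equation}\label{eq:sigma}
z=(1+\sigma^2)^{-1/q},\qquad D^2\varphi\;x_t=-\sigma_t\,\nu .
\end{equation}
Since $D^2\varphi$ is negative definite and $x_t\cdot\nu<0$, we obtain $\sigma_t<0$, and so $b_t>0$. On $\partial K$ we have directly $t^{k+1}b_t=2g\,u_t>0$.

For $t<t_K(\theta)$ the relations \eqref{eq:system} are immediate from \eqref{eq:ext}. On the curve $t=t_K(\theta)$ both definitions give $b=0$, $Z=p_K$, $Z_t=0$ and $Z_\theta=p_K'$. This proves the stated regularity. Finally $x\to0$ uniformly as $t\to1$, which gives the three limits.
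\end{proof}

The smoothness of $K$ played no role at interior points. Thus, for any normalized body, $(t,\theta)$ are smooth coordinates on $\operatorname{int}K\setminus\{0\}$, and $b_t>0$ there.

We next derive two integral identities from \eqref{eq:system}. Double integrals are over $(t,\theta)\in(0,1)\times\T$. Set $\Gamma(\gamma)=\int_0^\gamma Y$ and
\[
H(t,\gamma)=t^{2k-1}\big[(k+1)\gamma Y(\gamma)-2k\Gamma(\gamma)\big],\qquad A_0=\pi d_*^2+2\pi\Gamma(b_*).
\]
Then $H=0$ for $\gamma\leq0$, and $H_\gamma=t^{2k-1}[(k+1)\gamma Y'+(1-k)Y]\geq0$. We also put
\[
R(\xi)=k\,d_*\iint t^{k-1}\xi\quad\text{if }k>0,\qquad R(\xi)=d_*\int_\T\xi(0,\cdot)\quad\text{if }k=0 .
\]
Note that $R(\xi)$ depends only on the means of $\xi$ in $\theta$, and that $R$ is continuous under uniform convergence.

\begin{lemma}\label{lem:green}
Let $K$ be smooth and normalized. Then
\begin{equation}\label{eq:areaid}
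A(K)=A_0+\iint H(t,b).
\end{equation}
Let $\xi$ be locally $C^{1,1}$ on $[0,1)\times\T$. Assume that $\xi$ and $\xi_\theta$ are bounded, and that $(b_*-b)\xi_t\to0$ uniformly as $t\to1$. Then
\begin{equation}\label{eq:green}
\iint\Big[t^{k+1}(b_*-b)(-\xi_{tt})+t^{k-1}Y(b)\,\LL\xi\Big]=\int_\T\rho_K\big[\xi(0,\cdot)+t_K\,\xi_t(0,\cdot)\big]-R(\xi),
\end{equation}
where the integral in $t$ may be improper.
\end{lemma}

\begin{proof}
The function $\frac12\int_\T(Z^2-Z_\theta^2)$ equals $A(K)$ for small $t$ and tends to $\pi d_*^2$ as $t\to1$. By \eqref{eq:system} its derivative is
\[
\int_\T Z_t\,\LL Z=-\int_\T\Big[H(t,b)+\big(t^{2k}\Gamma(b)\big)_t\Big].
\]
Integration in $t$ gives \eqref{eq:areaid}. Next put $\widetilde Z=Z-d_*t^k$ and
\[
Q(t)=\int_\T\Big[t^{k+1}(b-b_*)\,\xi_t-\widetilde Z\,\xi+\widetilde Z_\theta\,\xi_\theta\Big].
\]
This function is locally Lipschitz in $(0,1)$ and tends to zero as $t\to1$. Since $d_*=(k+1)b_*$, we have $(t^{k+1}(b-b_*))_t=\LL\widetilde Z$. So the terms containing $\xi_t$ and $\xi_{t\theta}$ cancel in $Q'$, and
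\[
Q'(t)=\int_\T\Big[t^{k+1}(b-b_*)\,\xi_{tt}+t^{k-1}Y(b)\,\LL\xi+k\,d_*t^{k-1}\xi\Big].
\]
As $t\to0$ we have $t^{k+1}(b-b_*)\to-\rho_Kt_K$. At the same time $\widetilde Z$ tends to $p_K$ if $k>0$, and to $p_K-d_*$ if $k=0$. This gives \eqref{eq:green}.
\end{proof}

The following lemma is all that we need to know about the solution on the comparison body.

\begin{lemma}\label{lem:oval}
Let $E$ be a normalized oval. Then $-t_E$ is two-peaked, and so is $b(t,\cdot)$ for every $t\in(0,1)$.
\end{lemma}

\begin{proof}
By uniqueness $u_E$ has the symmetries of $E$. Hence $b$ and $t_E$ are even and $\pi$-periodic in $\theta$. On $\Sigma=\Omega_E\cap\{0\leq\theta\leq\pi/2\}$ consider the $C^1$ functions
\[
v=t\,b_t>0,\qquad w=b_\theta/v .
\]
We claim that $w\leq0$. By symmetry $w=0$ for $\theta=0$ and for $\theta=\pi/2$.

We first check that $w\to0$ as $t\to1$. Near the origin $D^2\varphi$ is uniformly definite and $\sigma$ is comparable to $g$. By \eqref{eq:sigma} and \eqref{eq:inverse},
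\[
z_t\geq C^{-1}g\,|x_t|=\frac{|x_\theta|}{2Cg},\qquad|z_\theta|=t^{-1/q}|u_\theta|\leq Cg\,|x_\theta| .
\]
Thus $w=z_\theta/(tz_t)=O(g^2)$, which tends to zero uniformly.

In the interior of $\Omega_E$ the system \eqref{eq:system} gives $(t^{k+1}b)_{tt}+t^{k-1}\LL Y(b)=0$. This equation is invariant under translations of $\theta$ and dilations of $t$. So $v$ and $wv$ both solve its linearization, and it follows that
\[
t^{k+1}v\,w_{tt}+2(t^{k+1}v)_t\,w_t+t^{k-1}\Big[Y'(b)v\,w_{\theta\theta}+2\big(Y'(b)v\big)_\theta\,w_\theta\Big]=0 .
\]
Locally in $\Omega_E$, up to the curve $t=t_E(\theta)$, this equation is uniformly elliptic with bounded coefficients. Suppose that $w$ is positive somewhere in $\Sigma$. By the strong maximum principle, its maximum is attained on the curve $t=t_E(\theta)$, at a point with $0<\theta<\pi/2$. By Hopf's lemma $w_t<0$ there.

On that curve $b=0$ and $t=g^2$. So \eqref{eq:Zb} and \eqref{eq:inverse} give $t^kv=\kappa/(\kappa^2+\eta^2)$ and $w=-2\eta/\kappa$. As $\rho_E=1/\kappa$, we find
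\[
\rho_E=t^kv\,\big(1+w^2/4\big).
\]
The derivative along the curve is $D=\partial_\theta-wt\,\partial_t$. From $v_\theta=t(wv)_t$ we get $D(t^kv)=t^kv\,(tw_t-kw)$. At the maximum point $Dw=0$, and therefore
\[
\rho_E'=\rho_E\,(tw_t-kw)<0 .
\]
This is impossible in an oval, and the claim is proved.

It follows that $t_E'=-b_\theta/b_t\geq0$ on $[0,\pi/2]$. For fixed $t$, the function $b(t,\cdot)$ is thus nonnegative and nonincreasing on the initial part of $[0,\pi/2]$ where $t_E\leq t$. On the remaining part it equals $-t^{-k-1}\rho_E(t_E-t)$, which is negative and nonincreasing.
\end{proof}

We come to the central estimate. Triple integrals are over $(t,\theta,\gamma)\in(0,1)\times\T\times(-\infty,b_*)$. The parameter $s$ serves only for the case of equality.

\begin{lemma}\label{lem:key}
Let $K$ be smooth, let $E$ be a normalized oval, and assume $K\preceq E$. Let $\widehat K=rK$ be the normalized dilate of $K$, and let $b$ be the function attached to $\widehat K$. Put
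\[
X=r^2\frac{N(E)}{N(\widehat K)},\qquad G=t^{2k+1}b_t\,\big(Y'(b)-Y'(\gamma)\big)_+ .
\]
Then for every $s\geq0$
\begin{equation}\label{eq:key}
\iiint\min\{sH_\gamma,G\}\leq\frac{N(\widehat K)}r\,(k+1-r-kX)+s\,\big(A(E)-A_0\big).
\end{equation}
In particular
\begin{equation}\label{eq:amgm}
\Big(\frac{\Lambda_q(K)}{\Lambda_q(E)}\Big)^{1/2}=rX^k\leq\Big(\frac{r+kX}{k+1}\Big)^{k+1}\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:amgm} follows from \eqref{eq:N} and scaling. The first inequality is that between the weighted geometric and arithmetic means. The second is \eqref{eq:key} with $s=0$. We prove \eqref{eq:key} in three steps, with the abbreviations
\[
a=t^{k+1},\qquad c=t^{k-1}Y'(\gamma),\qquad\mu=sH_\gamma(t,\gamma).
\]

\emph{Step 1: the adjoint function.} Let $Z$ be attached to $\widehat K$, and extend it by $p_{\widehat K}$ for $t\leq0$. Define
\[
\zeta(t,\theta)=tZ(t,\theta)+(k+1)\int_t^1Z(y,\theta)\,dy-d_* .
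\]
By Lemma \ref{lem:coord}, $\LL\int_t^1Z\,dy=b_*-t^{k+1}b$. Hence, for $0<t<1$,
\begin{equation}\label{eq:adjoint}
\zeta_t=-t^kY(b)-kZ,\qquad\zeta_{tt}=-t^kY'(b)\,b_t,\qquad\LL\zeta=t^{k+2}b_t .
\end{equation}
For $t<\min t_{\widehat K}$, including negative $t$,
\begin{equation}\label{eq:initial}
\zeta_t=-k\,p_{\widehat K},\qquad\LL\zeta=\rho_{\widehat K}\big((k+1)t_{\widehat K}-kt\big).
\end{equation}
So $\zeta_{tt}\leq0\leq\LL\zeta$ almost everywhere. Integrating by parts at $t=0$ we get
\begin{equation}\label{eq:zeta0}
\int_\T\rho_{\widehat K}\,\zeta(0,\cdot)=\int_\T p_{\widehat K}\,\LL\zeta(0,\cdot)=(k+1)N(\widehat K).
\end{equation}
The function $\zeta$ is locally $C^{1,1}$ for $t<1$ and continuous up to $t=1$. Also $\zeta_\theta$ is bounded, and $(b_*-b)Y(b)\to0$ as $t\to1$. Thus \eqref{eq:green} applies to $\widehat K$ and $\zeta$. By \eqref{eq:initial} and \eqref{eq:zeta0}, its right-hand side equals $N(\widehat K)-R(\zeta)$.

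By \eqref{eq:adjoint},
\[
-a\,\zeta_{tt}=t^{2k+1}b_t\,Y'(b),\qquad c\,\LL\zeta=t^{2k+1}b_t\,Y'(\gamma).
\]
Since $Y$ is convex, the minimum of these two numbers is the first when $\gamma\geq b$ and the second when $\gamma<b$. Its integral in $\gamma$ is therefore the integrand on the left of \eqref{eq:green}. We conclude that
\begin{equation}\label{eq:step1}
\iiint\min\{-a\zeta_{tt},\ c\LL\zeta+\mu\}=N(\widehat K)-R(\zeta)+\iiint\min\{\mu,G\}.
\end{equation}

\emph{Step 2: rearrangement.} Let $\zeta^n$ be obtained from $\zeta(t-2/n,\theta)$ by convolution with $j_{1/n}$ in $t$ and with the $n$-th Fej\'er kernel in $\theta$. It satisfies the hypotheses of Lemma \ref{lem:star}, and $\zeta^n_{tt}\leq0\leq\LL\zeta^n$. Fix a large $n$, and let $\xi$ be the function which that lemma associates with $\zeta^n$ and $\varepsilon$.

Let $b^E$ be the function attached to $E$. Write \eqref{eq:green} for $E$ and $\xi$, add $s$ times \eqref{eq:areaid}, and slice the integrands along the levels of $b^E$. This gives
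\begin{multline}\label{eq:slice}
\int_0^1\int_{-\infty}^{b_*}\bigg[\int_{\{b^E(t,\cdot)\leq\gamma\}}(-a\,\xi_{tt})+\int_{\{b^E(t,\cdot)>\gamma\}}(c\,\LL\xi+\mu)\bigg]d\gamma\,dt\\
=\int_\T\rho_E\,\xi(0,\cdot)+\int_\T\rho_E\,t_E\,\xi_t(0,\cdot)-R(\xi)+s\big(A(E)-A_0\big).
\end{multline}
Fubini's theorem applies here, because $\xi$ is smooth on $[0,1]\times\T$, the function $t^{k+1}(b_*-b^E)$ is bounded, and $t^{k-1}Y(b^E)$ is integrable by \eqref{eq:system}.

By Lemma \ref{lem:oval}, the set $\{b^E(t,\cdot)>\gamma\}$ is some $S_m$ up to a null set. So \eqref{eq:star} bounds the bracket from below for each $(t,\gamma)$, and the lower bound is nonnegative. By Fatou's lemma, the lower limit as $\varepsilon\to0$ of the left-hand side of \eqref{eq:slice} is at least
\[
\iiint\min\{-a\zeta^n_{tt},\ c\LL\zeta^n+\mu\}.
\]

\emph{Step 3: the boundary terms.} Rearrangement preserves means, so $R(\xi)\to R(\zeta^n)$ as $\varepsilon\to0$. Since $\rho_E*j_\varepsilon\to\rho_E$ uniformly, \eqref{eq:order} gives
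\[
\limsup_{\varepsilon\to0}\int_\T\rho_E\,\xi(0,\cdot)\leq\int_\T\rho_K\,\zeta^n(0,\cdot).
\]

For the remaining term let $W(t,m)=\zeta^n(t,\cdot)^\star(m)$, and take $t<t'$ near $0$. By \eqref{eq:initial}, $\zeta^n(t',\cdot)-\zeta^n(t,\cdot)$ is $-k(t'-t)$ times a Fej\'er mean of $p_{\widehat K}$. Use a maximizer for $W(t,m)$ as a competitor for $W(t',m)$. With Lemma \ref{lem:support} we obtain
\[
\frac{W(t',m)-W(t,m)}{t'-t}\geq-k\,p_{\widehat K}^\star(m)\geq-kr\int_{S_m}p_E ,
\]
with equality for $m=2\pi$. The function $-(\rho_Et_E)*j_\varepsilon$ is two-peaked by Lemma \ref{lem:oval}. Hence, by \eqref{eq:hardy}, the difference quotients near $t=0$ of
\[
t\longmapsto\int_\T\big((\rho_Et_E)*j_\varepsilon\big)\,\zeta^n(t,\cdot)^\#
\]
are at most $-kr\int_\T((\rho_Et_E)*j_\varepsilon)\,p_E$. After convolution in $t$ this yields
\[
\limsup_{\varepsilon\to0}\int_\T\rho_E\,t_E\,\xi_t(0,\cdot)\leq-kr\,N(E).
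\]

We have shown that
\[
\iiint\min\{-a\zeta^n_{tt},\ c\LL\zeta^n+\mu\}\leq\int_\T\rho_K\,\zeta^n(0,\cdot)-krN(E)-R(\zeta^n)+s\big(A(E)-A_0\big).
\]
As $n\to\infty$, $\zeta^n\to\zeta$ uniformly on $[0,1]\times\T$. Along a subsequence, $\zeta^n_{tt}\to\zeta_{tt}$ and $\LL\zeta^n\to\LL\zeta$ almost everywhere. By Fatou's lemma the last inequality holds with $\zeta$ in place of $\zeta^n$. Since $\rho_K=\rho_{\widehat K}/r$, the identities \eqref{eq:zeta0} and \eqref{eq:step1} turn it into
\[
N(\widehat K)+\iiint\min\{\mu,G\}\leq\frac{k+1}rN(\widehat K)-krN(E)+s\big(A(E)-A_0\big),
\]
which is \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $K_n$ be smooth bodies and $E_n$ ovals with $K_n\preceq E_n$. Assume that they converge to convex bodies $K$ and $E$. Then $\Lambda_q(K)\leq\Lambda_q(E)$. If equality holds, then $A(K)\leq A(E)$.
\end{lemma}

\begin{proof}
We dilate each pair so that $E_n$ is normalized. By Proposition \ref{prop:known} the dilation factors have a positive limit, and by \eqref{eq:N} so do the numbers $r_n$, $X_n$ and $N(\widehat K_n)$ of Lemma \ref{lem:key}. The inequality $\Lambda_q(K)\leq\Lambda_q(E)$ follows from \eqref{eq:amgm}.

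Assume that equality holds. Then both inequalities in \eqref{eq:amgm} become equalities in the limit, so $r_n\to1$ and $r_n+kX_n\to k+1$. In particular $\widehat K_n\to K$, and $K$ is normalized. Let $u_n$, $b_n$, $Z_n$ and $G_n$ be the functions attached to $\widehat K_n$, and let $u$, $b$ and $G$ be those attached to $K$. By \eqref{eq:key}, for every $s>0$,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\iiint\min\{H_\gamma,\ G_n/s\}\leq A(E)-A_0 .
\end{equation}

Fix a small $\delta>0$. Let $\Omega_n^\delta$ and $\Omega^\delta$ be the images of $\{\delta\leq u_n\leq1-\delta\}$ and $\{\delta\leq u\leq1-\delta\}$ in the respective coordinates $(t,\theta)$. On a neighbourhood of $\{\delta\leq u\leq1-\delta\}$, the coordinates and the functions $b_n$ converge smoothly to those of $K$. We may therefore restrict the integral in \eqref{eq:limsup} to $(t,\theta)\in\Omega_n^\delta$ and pass to the limit. On $\Omega^\delta$ we have $b>0$ and $b_t>0$, so $G>0$ exactly when $\gamma<b$. Letting $s\to0$ we obtain
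\begin{equation}\label{eq:middle}
\lim_{n\to\infty}\iint_{\Omega_n^\delta}H(t,b_n)=\iint_{\Omega^\delta}H(t,b)\leq A(E)-A_0 .
\end{equation}

It remains to estimate the rest of the integral in \eqref{eq:areaid}. By \eqref{eq:system},
\[
0\leq H(t,b_n)\leq d_*t^{k-1}Y(b_n)=-d_*\,\partial_tZ_n .
\]
On a level line of $u_n$, the quantity $x\cdot\nu$ is the support function of the corresponding superlevel set. By \eqref{eq:Zb} it satisfies $x\cdot\nu\leq Z_n\leq x\cdot\nu+d_*$. Moreover $Z_n$ equals $p_{\widehat K_n}$ for small $t$ and tends to $d_*$ as $t\to1$. Integrating first in $t$ and then in $\theta$, we find
\[
\iint_{(\Omega_n^\delta)^c}H(t,b_n)\leq d_*\Big[P(\widehat K_n)-P(\{u_n\geq\delta\})+P(\{u_n\geq1-\delta\})\Big].
\]
Together with \eqref{eq:areaid} and \eqref{eq:middle}, this gives in the limit
\[
A(K)\leq A(E)+d_*\Big[P(K)-P(\{u\geq\delta\})+P(\{u\geq1-\delta\})\Big].
\]
As $\delta\to0$, the two convex superlevel sets converge to $K$ and to a point, respectively. Hence $A(K)\leq A(E)$.
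\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rearr}]
The first assertion follows from Lemmata \ref{lem:approx} and \ref{lem:limit}. The second is the case described in Example \ref{ex:order}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that $K$ and $E$ are limits of sequences as in Lemma \ref{lem:limit}. For $\beta<\infty$ this follows from Example \ref{ex:order}(a) and Lemma \ref{lem:approx}. For $\beta=\infty$, consider the bodies with support functions $p_K*j_{1/n}$. They converge to $K$, they have perimeter $P(K)$, and they are $(\alpha,\beta_n)$-convex for suitable finite $\beta_n\to\infty$. The $(\alpha,\beta_n)$-eggs of this perimeter converge to $E$. So the previous case and a diagonal argument provide the sequences.

Lemma \ref{lem:limit} now gives $\Lambda_q(K)\leq\Lambda_q(E)$. If equality holds, it also gives $A(K)\leq A(E)$, and then $K$ is congruent to $E$ by Proposition \ref{prop:area}. The converse is clear.
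\end{proof}

\end{document}
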